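# The Regret Cost of Consistent Treatment Choice across Target Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a planner uses one collection of $K$ studies to advise several populations on a policy. If she recommends it for some populations, she may reasonably be expected to recommend it for their mixtures. What does this consistency cost? We answer this question in the model of Ishihara and Kitagawa (2021), with independent Gaussian estimates, known variances, and a known Lipschitz bound on the effects. In the worst case over study designs and lists of $N$ targets, the best consistent rule multiplies the minimax regret of some target by
$$\min\{\sqrt{\log N},\ K^{1/4}(\log K)^{-3/4}\},$$
up to absolute constants. The lower bound covers every meta-regression, Bayes rule and multiple-prior maximin rule that does not tailor its fit or priors to the target. For linear aggregation rules serving all targets, the worst-case order is $K^{1/4}$. For a single target, the minimax mean squared error rule loses at most a factor of 2, and this constant is sharp.

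## 1 Introduction

A research synthesis usually has many users. A ministry may consult the same review when deciding on a program for each district, for each region, and for the whole country. Manski (2020) argues that such decisions should be centered on the population to be treated. Ishihara and Kitagawa (2021), hereafter IK, put this proposal into practice by choosing the weights on the studies to minimize maximum regret for one given target.

Applied to several targets, their method can give advice that is hard to defend. It can recommend a policy for each of two districts and reject it for the two together (Example 1). Conventional meta-analysis never does so, because it reads every recommendation from one fitted model or one posterior. The hierarchical Bayes rules that IK examine have up to about 3.4 times the minimax regret. They also prove that deciding from a minimax mean squared error (MSE) estimate costs at most a factor of 5.88, whatever the number of studies. One might therefore hope that a well-chosen prior or fitted model would give consistent advice and keep a constant-factor guarantee for every target.

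We show that this is impossible, and we find the exact order of the loss. We use IK's Gaussian model with known variances and their Lipschitz parameter space, and we let targets be mixtures of covariate cells. A rule is *consistent* if it adopts the policy for any mixture of targets for which it adopts the policy. With $K$ studies and $N$ targets, the worst-case factor by which consistency increases minimax regret has order
$$\psi(K,N)\equiv\min\left\{\sqrt{\log N},\ \frac{K^{1/4}}{(\log K)^{3/4}}\right\}.$$

The lower bound allows arbitrary nonlinear and randomized rules, including rules that do not come from any estimator. It holds with one scalar covariate and, in a second design, with equal standard errors. The upper bound holds for every metric and all standard errors, and it is attained by a non-randomized plug-in rule. The logarithmic gain requires nonlinearity: consistent linear aggregation rules that serve all targets lose a factor of order $K^{1/4}$ in the worst case. We also show that the constant 5.88 for one target can be reduced to 2 and no further.

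Section 2 sets up the problem and states the main bounds. Section 3 treats linear rules and the single-target constant, and Section 4 concludes. All proofs are in Appendix A.

### 1.1 Related Literature

Minimax regret treatment choice goes back to Manski (2004). For one target, Stoye (2012), Yata (2021) and Montiel Olea, Qiu and Stoye (2023) obtain exact solutions in Gaussian models with partial identification. Yata also shows that the minimax regret and minimax MSE weights generally differ. Our benchmark is the unrestricted minimax regret studied in these papers. Lim and Park (2026) examine a different kind of consistency in IK's model, between choices made before and after seeing the data. Our condition is one half of a sure-thing principle for populations; see Blyth (1972) for the link between that principle and Simpson's paradox.

The closest work concerns estimation. Bickel and Ritov (2003) show that a rate-optimal nonparametric estimator cannot also be efficient when plugged into all bounded linear functionals. Ritov, Bickel, Gamst and Kleijn (2014, Section 4) draw the consequences for Bayes procedures. We borrow their mechanism, in which small shrinkage biases accumulate in a suitable average. Their results do not give our lower bound, since our rules report only binary decisions and bounded regret implies no moment bound on an estimation error. To our knowledge, neither that bound nor a matching upper bound over all designs has appeared before.

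The proofs also use Donoho's (1994) modulus of continuity, random covering as in Wyner (1975), and the region-growing method of Awerbuch and Peleg (1990). The $\sqrt{\log N}$ upper bound is the standard argument for polyhedral estimates (Juditsky and Nemirovski, 2020).

## 2 Consistent treatment rules

### 2.1 Setting

Let $\mathcal X$ be a finite set of covariate cells with a metric $d$. The effect of the policy in cell $x$, net of cost, is $\tau(x)$. The parameter space is
$$\mathcal T\equiv\{\tau:\ |\tau(x)-\tau(y)|\le d(x,y)\ \text{for all }x,y\in\mathcal X\}.$$
This is IK's Example 2, with the Lipschitz constant absorbed into $d$. Study $k$ is conducted in cell $x_k$, and the planner observes independent estimates
$$\hat\tau_k\sim\mathcal N(\tau(x_k),\sigma_k^2),\qquad k=1,\dots,K,$$
with known $\sigma_k>0$. A cell may contain any number of studies, including none. We call $(\mathcal X,d,(x_k,\sigma_k)_{k\le K})$ the *design*.

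A *target* is a probability vector $p$ on $\mathcal X$, and its effect is $\tau(p)\equiv\sum_xp(x)\tau(x)$. We write $e_x$ for the target consisting of cell $x$ alone. Given a list $\mathcal P$ of targets, a rule specifies a decision $\hat\delta(p)\in\{0,1\}$ for each $p\in\mathcal P$. The decisions are measurable functions of the data and, possibly, of an independent randomization device. We say that $p$ is *adopted* if $\hat\delta(p)=1$ and *rejected* otherwise.

**Definition 1 (Consistency).** A rule is consistent on $\mathcal P$ if, for every realization, each target in $\mathcal P$ that is a convex combination of adopted targets in $\mathcal P$ is adopted.

**Example 1 (A reversal).** Place three studies at $-0.6$, $0.6$ and $0$ on the line. The first two have standard error one, and for simplicity the third is exact. For the target at $-0.6$, IK's minimax regret weights are approximately $(0.73,0,0.27)$. For the target at $0.6$, they are approximately $(0,0.73,0.27)$. For the equal mixture of the two, they are $(0.5,0.5,0)$. The estimates $(-0.1,-0.1,0.4)$ lead to adoption for each target and rejection for the mixture.

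**Example 2 (Consistent rules).** A *plug-in rule* computes one vector $\hat f\in\mathbb R^{\mathcal X}$ and sets $\hat\delta(p)=\mathbf 1\{\hat f(p)\ge0\}$. It is consistent. This class includes meta-regressions, empirical Bayes rules, and the Bayes rule of any prior with finite posterior means.

More generally, $\mathbf 1\{\inf_{f\in\hat F}f(p)\ge0\}$ is consistent for any data-dependent set $\hat F$ common to all targets. This covers maximin decisions based on a confidence region or on a set of priors. The fit, region or priors may depend on the design and on the list $\mathcal P$.

### 2.2 Welfare and regret

The regret of a rule at target $p$ is
$$R(\tau,\hat\delta;p)\equiv|\tau(p)|\cdot P_\tau\big(\hat\delta(p)\ne\mathbf 1\{\tau(p)\ge0\}\big).$$
Let $R^*(p)$ be the minimax regret over all rules, including randomized ones, when $p$ is the only target. We measure a rule by
$$\rho(\hat\delta)\equiv\sup_{p\in\mathcal P}\frac{\sup_{\tau\in\mathcal T}R(\tau,\hat\delta;p)}{R^*(p)}.$$
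Without the consistency requirement, the infimum of $\rho$ is one.

For $w\in\mathbb R^K$, define
$$s(w)\equiv\Big(\sum_kw_k^2\sigma_k^2\Big)^{1/2},\qquad b_p(w)\equiv\sup_{\tau\in\mathcal T}\Big|\sum_kw_k\tau(x_k)-\tau(p)\Big|.$$
A *linear aggregation rule* is $\mathbf 1\{\sum_kw_k\hat\tau_k\ge0\}$, with non-random weights that sum to one. By IK's Theorem 1, its maximum regret is
$$s(w)\,\eta\big(b_p(w)/s(w)\big),\qquad \eta(a)\equiv\max_{t\ge0}t\,\Phi(a-t).\tag{1}$$

### 2.3 The price of consistency

A heuristic calculation shows where the conflict arises. Take $n$ sites, each with its own study of standard error one. Suppose the effect at each site is within $r$ of the effect at a precisely studied neighbor, and put weight $\alpha$ on the site's own study and the rest on the neighbor.

For one site, the minimax regret is at most of order $r$, so noise inflates regret by at least about $\alpha/r$. For a mixture of half the sites, the minimax regret is at most of order $n^{-1/2}$, so bias inflates regret by at least about $(1-\alpha)r\sqrt n$. When $r=n^{-1/4}$, one of these factors has order $n^{1/4}$. The first theorem shows that no consistent rule does much better.

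**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for all $K,N\ge2$, there are a design with at most $K$ studies and a list of at most $N$ targets on which every consistent rule satisfies*
$$\rho(\hat\delta)\ge c_0\,\psi(K,N).$$
*The design can be chosen with $\mathcal X\subset\mathbb R$ and $d(x,y)=|x-y|$. Alternatively, it can be chosen with all standard errors equal to one.*

The second theorem shows that no design is worse by more than a constant factor.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following statements hold for every design with $K\ge2$ studies.*

*(i) Some non-randomized plug-in rule satisfies $\rho(\hat\delta)\le C_0K^{1/4}(\log K)^{-3/4}$ on the list of all targets.*

*(ii) For each list of $N\ge2$ targets, some non-randomized plug-in rule satisfies $\rho(\hat\delta)\le C_0\sqrt{\log N}$.*

The rule in (i) first shrinks each estimate toward its neighbors, when they are precise enough, and then averages the results locally. The shrinkage is nonlinear. It nearly removes typical deviations and amplifies some rare ones, so that it adds almost no bias. This helps because the regret of a plug-in rule is at most $\sup_tt\,P(|\text{error}|\ge t)$, a quantity that is finite even for Cauchy errors.

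**Remark 1.** Theorem 1 also holds if we instead require that mixtures of rejected targets be rejected. To see this, negate the data and reverse all decisions. Plug-in rules meet both requirements, so imposing both has the same worst-case order as imposing either.

**Remark 2.** Fractional assignment does not avoid the lower bound. Suppose the treated fraction in a mixture is never below the smallest fraction among its components. Comparing all the fractions with one common uniform random variable gives a consistent rule with the same regret.

## 3 Extensions and discussion

### 3.1 Comparison with linear aggregation rules

We now let each target have its own linear aggregation rule and require the resulting decisions to be consistent.

**Theorem 3.** *Let $\mathcal P$ be the list of all targets and let $K\ge2$. There are absolute constants $c_1,C_1>0$ such that:*

*(i) every design with $K$ studies admits a consistent family of linear aggregation rules with $\rho\le C_1K^{1/4}$;*

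*(ii) on some design with at most $K$ studies, every such family has $\rho\ge c_1K^{1/4}$. The design can be of either kind described in Theorem 1.*

For one target, IK's Theorem 5 bounds the cost of using linear aggregation rules by a constant. Under consistency, Theorems 2 and 3 show that this cost can grow at least as fast as $(\log K)^{3/4}$.

Part (ii) applies to the Bayes rule of every mean-zero Gaussian prior. Such a rule uses the sign of a linear combination of the estimates. If the coefficients have a positive sum, they can be normalized. Otherwise, constant effect vectors make its maximum regret infinite.

### 3.2 Comparison with a single target

Fix one target, and let $w_{\mathrm{MSE}}$ minimize $b_p^2(w)+s^2(w)$ over weights that sum to one.

**Theorem 4.** *For every design and target $p$, the linear aggregation rule with weights $w_{\mathrm{MSE}}$ has maximum regret at most $2R^*(p)$. The constant cannot be reduced, even with two studies and with $R^*(p)$ replaced by the minimax regret among linear aggregation rules.*

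**Remark 3.** The proof also replaces 5.88 by 2 in IK's Theorem 4, which compares linear rules with each other. That comparison holds on any parameter space that is symmetric and invariant to adding a constant, provided some weights have finite maximum bias.

Basing the decision on an estimate is therefore inexpensive when the estimate is made for the target. The unbounded loss in Theorem 1 comes from tying the decisions for different targets together.

## 4 Conclusion

In the Gaussian model with a known Lipschitz bound, consistent advice cannot always come within a constant factor of each target's minimax regret. The worst-case factor has order $\psi(K,N)$. This gives a precise sense in which no single meta-analytic model can replace target-specific aggregation.

The bounds on the price of consistency concern worst-case designs and orders of magnitude. Our constants are not optimized, and they do not quantify the loss in a small meta-sample such as IK's fourteen estimates. We also leave open the exact order when the standard errors are equal and the covariate dimension is fixed at the same time.

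## Appendix A: Proofs and Lemmas

Throughout, $\lesssim$ denotes inequality up to an absolute constant. For $\lambda>0$, let
$$V_\lambda(p)\equiv\min_{w:\sum_kw_k=1}\{b_p(w)+\lambda s(w)\},\qquad V\equiv V_1.$$
The function $V$ is positive and convex.

A *plan* for $p$ is an array $\gamma(x,k)\ge0$ with $\sum_k\gamma(x,k)=p(x)$. Its weights are $v_k=\sum_x\gamma(x,k)$, and its cost is $\operatorname{cost}(\gamma)=\sum_{x,k}\gamma(x,k)d(x,x_k)$.

For a random variable $X$, write $\|X\|_*\equiv\sup_{t>0}tP(|X|\ge t)$. Then $\|X\|_*\le E|X|$ and $\|\sum_{i=1}^mX_i\|_*\le m\sum_i\|X_i\|_*$. An estimate $\hat f(p)$ can give the wrong decision only if its error is at least $|\tau(p)|$ in absolute value. Hence the rule $\mathbf 1\{\hat f(p)\ge0\}$ satisfies
$$R(\tau,\hat\delta;p)\le\|\hat f(p)-\tau(p)\|_*.\tag{A.1}$$

**Lemma 1.** *We have $V_\lambda(p)=\min_\gamma\{\operatorname{cost}(\gamma)+\lambda s(v)\}$, where the minimum is over plans for $p$. Moreover,*
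$$\Phi(-\lambda)V_\lambda(p)\le R^*(p)\le V(p).$$

*Proof.* Let $U$ be the minimum over plans. Since $b_p(v)\le\operatorname{cost}(\gamma)$, we have $V_\lambda(p)\le U$.

For $v\ge0$, the quantity $\lambda s(v)$ is the maximum of $\sum_kv_k\alpha_k$ over $\alpha\ge0$ with $\sum_k\alpha_k^2/\sigma_k^2\le\lambda^2$. By the minimax theorem, there is such an $\alpha$ for which $U=f(p)$, where
$$f(x)=\min_k\{d(x,x_k)+\alpha_k\}.$$
Here $f\in\mathcal T$ and $0\le f(x_k)\le\alpha_k$. For any $w$, it follows that
$$f(p)\le b_p(w)+\sum_kw_kf(x_k)\le b_p(w)+\lambda s(w).$$
Thus $U=V_\lambda(p)$.

The standardized mean vectors under $f$ and $-f$ are at most $2\lambda$ apart. The two error probabilities of any rule therefore sum to at least $2\Phi(-\lambda)$, which proves the lower bound on $R^*(p)$. The upper bound follows from (A.1). ∎

### A.1 Lower bounds

Let $n\ge2$ and $n^{-1/2}\le r\le1$. Both designs below contain *sites* $1,\dots,n$, each with one study of standard error one, and two further cells labeled $+$ and $-$.

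- **Scalar covariate.** Put site $i$ at $3i$ and a companion cell at $3i+r$. Put cell $-$ at $-2n$ and cell $+$ at $6n$. Every cell other than a site has one study with standard error $n^{-1/2}$.
- **Equal standard errors.** Distinct sites are at distance $2r$, and all other distances are $2n$. Each of the cells $\pm$ has $n$ studies with standard error one.

Each design has at most $3n$ studies. Let $u_S$ be the uniform target on a nonempty set $S$ of sites. In both designs,
$$V(e_i)\le3r,\qquad V(e_\pm)\le n^{-1/2},\qquad V(u_S)\le|S|^{-1/2}.\tag{A.2}$$
For the first inequality, use the companion study in the first design and the average of all site studies in the second.

For $\omega\in\{-1,1\}^n$, define $\tau_\omega(i)=r\omega_i$ and $\tau_\omega(\pm)=\pm n$, with value zero at any companion cell. Then $\tau_\omega\in\mathcal T$. This remains true if the values at $\pm$ are replaced by zero.

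For Lemma 2 and Theorem 1, take $n$ large and set
$$L_n=(\log n)^{3/2},\qquad r=n^{-1/4}L_n^{-1/2},\qquad A_n=r\sqrt n.$$
Thus $A_n=n^{1/4}(\log n)^{-3/4}$ and $A_nr=1/L_n$. The next lemma lets a short list of sign vectors imitate independent signs.

**Lemma 2.** *Let $J=\lceil e^{2A_n^2}\rceil$. There are $\omega^1,\dots,\omega^J\in\{-1,1\}^n$ with the following property. If $\omega$ is drawn uniformly from this list and $Y\mid\omega\sim\mathcal N(r\omega,I_n)$, then with probability $1-o(1)$:*

*(a) $|\sum_i\omega_i|\le n/8$;*

*(b) $\max_i|Y_i|\le2\sqrt{\log n}$;*

*(c) for every set $I$ of at most four sites,*
$$\Big|E\Big[\prod_{i\in I}\omega_i\,\Big|\,Y\Big]-\prod_{i\in I}\tanh(rY_i)\Big|\le n^{-20}.$$

*Proof.* Draw the $\omega^j$ independently and uniformly. It suffices to bound the failure probability averaged over this draw. Parts (a) and (b) follow from Chebyshev's inequality and a Gaussian union bound.

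For (c), write $\omega_I=\prod_{i\in I}\omega_i$ and $m_I(y)=\prod_{i\in I}\tanh(ry_i)$. Let $\ell_\omega(y)=\exp(r\omega'y-r^2n/2)$, and let $E_0$ denote expectation under $Y\sim\mathcal N(0,I_n)$. For a fixed list,
$$E\big|E[\omega_I\mid Y]-m_I(Y)\big|=E_0\Big|\frac1J\sum_j\big(\omega^j_I-m_I(Y)\big)\ell_{\omega^j}(Y)\Big|.$$
For fixed $Y$, the summands are independent with mean zero over the draw of the list. Also, $E_0\ell_\omega^2=e^{A_n^2}$. By Cauchy–Schwarz, the right side averages to at most
$$(4e^{A_n^2}/J)^{1/2}\le2e^{-A_n^2/2}.$$
This is smaller than any negative power of $n$. Markov's inequality and a union bound over $I$ complete the proof. ∎

**Proof of Theorem 1.**

*Step 1: the targets.* For a distribution $q$ on the sites and $|c|\le n$, set
$$p(q,c)=\tfrac12q+\tfrac14(1-c/n)e_++\tfrac14(1+c/n)e_-.$$
This map is affine and injective, and $\tau_\omega(p(q,c))=(r\,q'\omega-c)/2$. Mixing in the cells $\pm$ thus acts as a treatment cost $c$.

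Let $\mathcal C=\{n2^{-j}:j=0,1,\dots\}\cap[2r,n]$. Let $S(\omega)=\{i:\omega_i=1\}$, and let $u$ be uniform on all sites. The list consists of

- $p(e_i,-c)$ for all sites $i$ and all $c\in\mathcal C$;
- $p^\circ=p(u,r/4)$;
- $p(u_{S(\omega^j)},r/2)$ for the vectors of Lemma 2 with $S(\omega^j)\ne\emptyset$.

For large $n$, we have $|\mathcal C|\le3\log n$, and the list has at most $e^{3A_n^2}$ members.

Suppose a consistent rule has $\rho\le\kappa A_n$, where $\kappa=10^{-5}$. By Lemma 1, its error probability at $p$ is at most $\kappa A_nV(p)/|\tau(p)|$. Convexity of $V$ and (A.2) give $V(p(e_i,c))\le2r$ and $V(p(u_S,c))\le|S|^{-1/2}$. Under every $\tau_\omega$, therefore,
$$P\big(p(e_i,-c)\text{ rejected}\big)\le\frac{8\kappa}{L_nc},\qquad c\in\mathcal C.\tag{A.3}$$
If $\omega$ is one of the $\omega^j$ and satisfies (a), then $|S(\omega)|\ge7n/16$ and $\tau_\omega(p^\circ)\le-r/16$. In that case,
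$$P(p^\circ\text{ adopted})\le16\kappa,\qquad P\big(p(u_{S(\omega)},r/2)\text{ rejected}\big)\le8\kappa.\tag{A.4}$$
From now on, draw $\omega$ as in Lemma 2, and let $Y$ be the vector of site estimates.

*Step 2: extracting a vector from the decisions.* Let $\mathcal E$ be the event that $p^\circ$ is rejected and every $p(e_i,-n)$ is adopted. By (A.3) and (A.4), $P(\mathcal E^c)\le16\kappa+o(1)$.

On $\mathcal E$, consistency implies that $(u,r/4)$ lies outside the convex hull of the adopted pairs $(q,c)$. Strict separation gives $\theta\in\mathbb R^n$ and $\lambda\in\mathbb R$ such that
$$\theta'(q-u)>\lambda(c-r/4)$$
for every adopted pair. Subtracting a constant from $\theta$, we may assume $\sum_i\theta_i=0$. Averaging the inequalities for the pairs $(e_i,-n)$ shows that $\lambda>0$. After rescaling,
$$p(q,c)\text{ adopted}\quad\Longrightarrow\quad\theta'q>c-r/4.\tag{A.5}$$
Choose one such $\theta$ for each of the finitely many decision patterns, and set $\theta=0$ off $\mathcal E$. Then $\theta$ is a measurable function of the data and the randomization.

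*Step 3: the vector is small but aligned with $\omega$.* By (A.5), the negative part of $\theta_i$ satisfies $\theta_i^-\le n+r/4$. By (A.3), $P(\theta_i^->c+r/4)\le8\kappa/(L_nc)$ for $c\in\mathcal C$. The smallest element of $\mathcal C$ is below $4r$, so summing over the dyadic grid gives
$$E\theta_i^-\le5r+8\kappa|\mathcal C|/L_n.$$
Since $\|\theta\|_1=2\sum_i\theta_i^-$, we obtain
$$\|\theta\|_1\le4n^2,\qquad E\|\theta\|_1/n\le10r+50\kappa/\sqrt{\log n}.\tag{A.6}$$

Define
$$W=\frac1n\theta'\omega,\qquad \mu=\frac1n\sum_i\theta_i\tanh(rY_i).$$
Under (b), $|\mu|\le2r\sqrt{\log n}\,\|\theta\|_1/n$. Markov's inequality and (A.6) give $P(|\mu|>r/10)\le1000\kappa+o(1)$.

If $\mathcal E$ and (a) hold and $p(u_{S(\omega)},r/2)$ is adopted, then (A.5) gives
$$W=\frac2n\sum_{i\in S(\omega)}\theta_i>2\cdot\frac7{16}\cdot\frac r4>\frac r5.$$
Consequently, $\xi\equiv W-\mu$ satisfies
$$P(\xi>r/10)\ge1-1024\kappa-o(1).\tag{A.7}$$

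*Step 4: such alignment is impossible.* Condition on all the data and the randomization, and suppose (b) and (c) hold. The conditional law of $\omega$ depends only on $Y$.

First suppose the $\omega_i$ were conditionally independent with means $m_i=\tanh(rY_i)$. For large $n$, $|m_i|\le1/2$, so each has kurtosis $(1+3m_i^2)/(1-m_i^2)\le3$. Then $\xi$ would have mean zero, some variance $\nu^2$, and fourth moment at most $3\nu^4$.

By (A.6), $\xi$ is an affine function of $\omega$ whose coefficients have absolute sum at most $8n$. By (c), its actual conditional moments of order at most four differ from those just described by at most $(8n)^4n^{-20}=o(r^4)$.

If $\nu\le r/20$, Chebyshev's inequality bounds the conditional probability of $\xi>r/10$ by $1/4+o(1)$. Otherwise, $X=\xi/\nu$ has conditional moments
$$EX=o(1),\qquad EX^2=1+o(1),\qquad EX^4\le3+o(1).$$
Hölder's inequality gives $E|X|\ge(EX^2)^{3/2}/(EX^4)^{1/2}$, so $EX^-\ge1/(2\sqrt3)-o(1)$. By Cauchy–Schwarz, the conditional probability of $X<0$ is at least $1/12-o(1)$.

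These error terms are uniform, so $P(\xi>r/10)\le11/12+o(1)$. This contradicts (A.7). Hence every consistent rule has $\rho>\kappa A_n$ once $n$ exceeds an absolute constant.

*Step 5: the choice of $n$.* If $\psi(K,N)$ is below a fixed absolute constant, the claim follows from $\rho\ge1$. Otherwise, take the largest $n$ with $3n\le K$ and $3A_n^2\le\log N$. This $n$ is large enough for Steps 1–4. Since $n+1$ violates one of the two constraints and $A_{n+1}/A_n\to1$, we have $A_n\gtrsim\psi(K,N)$. ∎

**Proof of Theorem 3(ii).** Since $\rho\ge1$, we may assume $K\ge6$. Use either design with $n=\lfloor K/3\rfloor$ and $r=n^{-1/4}$, and number the site studies $1,\dots,n$. Let $w(p)$ be the weights for target $p$, and suppose $\rho\le n^{1/4}/72$.

The quantity (1) is at least $\max\{s(w)/6,\ b_p(w)/2\}$. Lemma 1 and (A.2) therefore give $s(w(e_i))\le18\rho r\le1/4$. For uniform independent signs $\omega$, Chebyshev's inequality shows that
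$$S=\Big\{i:\ \omega_i=1,\ \sum_{j\le n}w_j(e_i)\omega_j\le1/2\Big\}$$
has expected size at least $n/4$. Fix $\omega$ with $|S|\ge n/4$. Let $\tau$ equal $r\omega_i$ at site $i$ and zero elsewhere.

At the data vector $\hat\tau_k=r/2-\tau(x_k)$, every $e_i$ with $i\in S$ is adopted. By consistency, so is $u_S$, which means that $\sum_kw_k(u_S)\tau(x_k)\le r/2$. Since $\tau(u_S)=r$, the maximum bias at $u_S$ is at least $r/2$, and the maximum regret is at least $r/4$. But $R^*(u_S)\le2/\sqrt n$, so $\rho\ge n^{1/4}/8$, a contradiction. ∎

### A.2 Upper bounds

Fix $\varepsilon>0$ and $A\ge1$, and put $\Gamma=(4K)^{1/8}$. For each study $j$, let
$$P_j=\{k:d(x_j,x_k)\le141\sigma_j/A\}.$$
Call $j$ *predictable* if $\sum_{k\in P_j\setminus\{j\}}\sigma_k^{-2}\ge A^2\sigma_j^{-2}$.

**Lemma 3.** *There is a matrix $M(x,j)\ge0$ with unit row sums such that, for every target $p$, the weights $w_j=\sum_xp(x)M(x,j)$ satisfy*
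$$b_p(w)\lesssim(1+\varepsilon\sqrt K)V(p).$$
*Moreover, $w=w^{(1)}+w^{(2)}+w^{(3)}$ for nonnegative vectors such that:*

*(i) $s(w^{(1)})\lesssim(\Gamma+\varepsilon^{-1}\Gamma^{-1/2})V(p)$;*

*(ii) $w^{(2)}$ vanishes on predictable studies, and $s(w^{(2)})\lesssim AV(p)$;*

*(iii) $w^{(3)}$ vanishes on all other studies, and $\sum_jw^{(3)}_j\sigma_j\lesssim V(p)/\varepsilon$.*

*Proof. Step 1: construction.* Let
$$h(x)=\min_k\{d(x,x_k)+\varepsilon\sigma_k\},$$
and let $k(x)$ attain the minimum. The function $h$ is positive and 1-Lipschitz. For each *scale* $a\in\{2^i:i\in\mathbb Z\}$, let $\mathcal X_a=\{x:a\le h(x)<2a\}$. For $x\in\mathcal X_a$, define
$$B(x)=\{k:d(x,x_k)\le a/2\}\cup\{k(x)\}.$$
Write $B(G)=\bigcup_{x\in G}B(x)$. Define a measure on studies by
$$m_a(k)=\min\{1,(a/(\varepsilon\sigma_k))^2\}.$$
Every study in $B(x)$ is within $2a$ of $x$, and $m_a(k(x))\ge1/4$. Also,
$$d(x,x_k)\le a/2\quad\Longrightarrow\quad\varepsilon\sigma_k\ge a/2\ \text{ and }\ a/2\le h(x_k)<5a/2.\tag{A.8}$$

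We partition each $\mathcal X_a$ into groups. Choose an ungrouped cell $x$ and set $G_0=\{x\}$. Let $G_{i+1}$ consist of the ungrouped $y\in\mathcal X_a$ for which $B(y)$ meets $B(G_i)$. Stop at the first $i$ with
$$m_a(B(G_{i+1}))\le\Gamma\,m_a(B(G_i)).$$
These masses lie between $1/4$ and $K$, so $i\le8$. Form the group $G=G_{i+1}$. If $m_a(B(G_i))\ge\Gamma$, call it *pooled* and set $Q_G=B(G_i)$. Otherwise, call it *single* and set $Q_G=\{k(x)\}$. Repeat until every cell is grouped.

At a given scale, the sets $Q_G$ are disjoint, because every remaining $y$ has $B(y)\cap B(G_i)=\emptyset$. Furthermore,
$$m_a(B(G))\le4\Gamma^2m_a(Q_G),\qquad d(y,x_j)\le70a\quad(y\in G,\ j\in Q_G).\tag{A.9}$$
The first bound follows from the stopping rule. For the second, each growth step moves at most $4a$, so $d(y,x)\le36a$ and $d(x,x_j)\le34a$.

For $y\in G$, let the row $M(y,\cdot)$ be the probability vector $M_G$ proportional to $m_a$ on $Q_G$.

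*Step 2: bias.* By Lemma 1, choose a plan $\gamma$ with weights $v$ and $\operatorname{cost}(\gamma)+s(v)=V(p)$. By (A.9),
$$b_p(w)\le70\sum_yp(y)h(y)\le70\sum_{y,k}\gamma(y,k)\{d(y,x_k)+\varepsilon\sigma_k\}\le70\{\operatorname{cost}(\gamma)+\varepsilon\sqrt K\,s(v)\}.$$

It remains to split $w=\sum_{y,k}\gamma(y,k)M(y,\cdot)$. Call a pair $(y,k)$ with $y\in\mathcal X_a$ *short* if $d(y,x_k)\le a/2$, and *long* otherwise. Below, $a$ denotes the scale of the group in question.

*Step 3: short pairs.* Let $\gamma_G(k)$ be the mass of the short pairs $(y,k)$ with $y\in G$, and let $\bar\gamma_G=\sum_k\gamma_G(k)$. If $\gamma_G(k)>0$, then $k\in B(G)$, and (A.8) gives $\sigma_k^{-2}\le4(\varepsilon/a)^2m_a(k)$. Cauchy–Schwarz and (A.9) yield
$$\bar\gamma_G^2\le16\Gamma^2(\varepsilon/a)^2m_a(Q_G)\sum_k\gamma_G(k)^2\sigma_k^2.\tag{A.10}$$
The contribution $w^{\rm sh}$ of the short pairs satisfies
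$$\sigma_jw^{\rm sh}_j=\sum_{G:\,j\in Q_G}\min\Big\{1,\frac{\varepsilon\sigma_j}a\Big\}\cdot\frac{a\,\bar\gamma_G\sqrt{m_a(j)}}{\varepsilon\,m_a(Q_G)}.$$

For fixed $j$, the squares of the first factors sum to at most an absolute constant. Indeed, there is at most one term per scale. At each such scale, either $j=k(y)$ for some $y\in\mathcal X_a$, or (A.8) applies to $j$. The first case requires $a>\varepsilon\sigma_j/2$ and gives a geometric series. The second occurs at no more than three scales.

Applying Cauchy–Schwarz, summing over $j$, and using (A.10), we obtain
$$s(w^{\rm sh})^2\lesssim\sum_G\frac{a^2\bar\gamma_G^2}{\varepsilon^2m_a(Q_G)}\lesssim\Gamma^2\sum_k\sigma_k^2\sum_G\gamma_G(k)^2\le\Gamma^2s(v)^2.$$

*Step 4: long pairs in pooled groups.* Since $m_a(j)\sigma_j^2\le(a/\varepsilon)^2$, a pooled group has $s(M_G)\le a/(\varepsilon\sqrt\Gamma)$. A long pair has $a<2d(y,x_k)$. By the triangle inequality, these pairs contribute a vector whose $s$-norm is at most $2\operatorname{cost}(\gamma)/(\varepsilon\sqrt\Gamma)$. Let $w^{(1)}$ be this vector plus $w^{\rm sh}$. This proves (i).

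*Step 5: long pairs in single groups.* Here $Q_G=\{j\}$ with
$$\sigma_j\le2a/\varepsilon\le4d(y,x_k)/\varepsilon.$$
Let $w^{(3)}$ collect the pairs for which $j$ is predictable. Then $\sum_jw^{(3)}_j\sigma_j\le4\operatorname{cost}(\gamma)/\varepsilon$, which proves (iii).

Let $w^{(2)}$ collect the remaining pairs. Those with $d(y,x_k)\ge\sigma_j/A$ contribute at most $A\operatorname{cost}(\gamma)$ in $s$-norm. For the others,
$$d(x_j,x_k)\le70a+d(y,x_k)\le141\,d(y,x_k)\le141\sigma_j/A,$$
so $k\in P_j$. Let $\gamma'_j(k)$ be their total mass for given $j$ and $k$. Because $j$ is not predictable, Cauchy–Schwarz gives
$$\sigma_j^2\Big(\sum_k\gamma_j'(k)\Big)^2\le(A^2+1)\sum_k\gamma_j'(k)^2\sigma_k^2.$$
The sum of the right side over $j$ is at most $2A^2s(v)^2$. This proves (ii). ∎

**Proof of Theorem 3(i).** Apply Lemma 3 with $\varepsilon=K^{-1/4}$ and $A=K^{1/4}$. It gives $b_p(w)+s(w)\lesssim K^{1/4}V(p)$ for all $p$. These linear aggregation rules form the plug-in rule for $\hat f(x)=\sum_jM(x,j)\hat\tau_j$, so they are consistent. The result follows from (A.1) and Lemma 1. ∎

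The next lemma supplies the nonlinear shrinkage function. Put $L=(\log K)^{3/2}$.

**Lemma 4.** *For $K\ge2$, there is an odd, compactly supported $C^2$ function $g$ such that, for $Z\sim\mathcal N(0,1)$,*
$$Eg'(Z)=1,\qquad\sup_z\{|g(z)|+|g'(z)|+|g''(z)|\}\lesssim K^{1/100}.$$
*Moreover, for independent standard normal $Z_j$ and constants $\alpha_j\ge0$,*
$$\Big\|\sum_j\alpha_jg(Z_j)\Big\|_*\lesssim L^{-1}\sum_j\alpha_j.$$

*Proof.* Let $H=\sqrt{\log K}/10$ and
$$g(z)=\beta\,z\,e^{z^2/2}(1-z^2/H^2)_+^3,\qquad\beta=\frac{315\sqrt{2\pi}}{32H^3}\lesssim\frac1L.$$
Since $\int_{-1}^1u^2(1-u^2)^3du=32/315$, integration by parts gives $Eg'(Z)=E[Zg(Z)]=1$. The uniform bounds follow from $e^{H^2/2}=K^{1/200}$.

Let $z_t>0$ solve $\beta z_te^{z_t^2/2}=t$. Then
$$P(|g(Z)|\ge t)\le2\phi(z_t)/z_t\le\beta/t.$$
Thus $X_j=\alpha_jg(Z_j)$ satisfies $P(|X_j|\ge t)\le\beta\alpha_j/t$. Integrating this tail bound gives $E[X_j^2\mathbf 1\{|X_j|<t\}]\le2\beta\alpha_jt$. The truncated variables are independent and have mean zero. A union bound and Chebyshev's inequality give
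$$P\Big(\Big|\sum_jX_j\Big|\ge t\Big)\le\frac{3\beta}t\sum_j\alpha_j.\qquad∎$$

**Proof of Theorem 2.** *Part (i).* Set $A=K^{1/4}L^{-1/2}$ and $\varepsilon=A/\sqrt K$, so that $L\varepsilon=1/A$. Theorem 3(i) covers bounded $K$, so we may assume $A\ge1$. Take $M$ from Lemma 3 and $g$ from Lemma 4.

For predictable $j$, let $\bar\tau_j$ be the precision-weighted average of the estimates in $P_j\setminus\{j\}$, and define
$$\tilde\tau_j=\bar\tau_j+\sigma_j\,g\Big(\frac{\hat\tau_j-\bar\tau_j}{\sigma_j}\Big).$$
For other $j$, let $\tilde\tau_j=\hat\tau_j$. We use the plug-in rule for $\hat f(x)=\sum_jM(x,j)\tilde\tau_j$.

Fix $\tau\in\mathcal T$. Write $Z_j=(\hat\tau_j-\tau(x_j))/\sigma_j$ and $\xi_j=(\tilde\tau_j-\tau(x_j))/\sigma_j$. If $j$ is not predictable, then $\xi_j=Z_j$. If it is predictable, then $\Delta_j=(\bar\tau_j-\tau(x_j))/\sigma_j$ is an affine function of $(Z_k)_{k\ne j}$, with $|E\Delta_j|\le141/A$ and variance at most $A^{-2}$. Taylor's theorem gives
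$$\xi_j=\Delta_j+g(Z_j-\Delta_j)=g(Z_j)+\zeta_j+\chi_j,\qquad\zeta_j=\Delta_j\{1-g'(Z_j)\},$$
where
$$(E\zeta_j^2)^{1/2}\lesssim K^{1/100}/A,\qquad E|\chi_j|\lesssim K^{1/100}/A^2.\tag{A.11}$$

The $\zeta_j$ are pairwise orthogonal. To see this, take $j\ne k$ and condition on all the noise except $Z_j$ and $Z_k$. Then $\Delta_j$ is affine in $Z_k$ alone, and $\Delta_k$ is affine in $Z_j$ alone. Hence
$$\zeta_j\zeta_k=\big[\Delta_j\{1-g'(Z_k)\}\big]\cdot\big[\Delta_k\{1-g'(Z_j)\}\big]$$
is a product of independent factors. Each factor has mean zero, since $1-g'$ is even and $E[1-g'(Z)]=0$.

Now fix $p$ and decompose $w$ as in Lemma 3. The error $\hat f(p)-\tau(p)$ is the sum of a bias of size at most $b_p(w)\lesssim AV(p)$ and the three terms
$$X_i=\sum_jw^{(i)}_j\sigma_j\xi_j,\qquad i=1,2,3.$$

For $X_1$, the leading terms $g(Z_j)$ or $Z_j$ are independent with mean zero, and the $\zeta_j$ are orthogonal. We bound the remainders using (A.11) and $\sum_jw_j^{(1)}\sigma_j\le\sqrt K\,s(w^{(1)})$. Since $s(w^{(1)})\lesssim K^{3/16}\sqrt L\,V(p)$, this gives
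$$E|X_1|\lesssim K^{1/100}\big(1+\sqrt K/A^2\big)s(w^{(1)})\lesssim K^{1/100+3/16}L^{3/2}V(p)\lesssim AV(p).$$

For $X_2$, only untransformed estimates enter, so $E|X_2|\le s(w^{(2)})\lesssim AV(p)$.

For $X_3$, we use Lemma 4, (A.11) and $K^{1/100}/A\lesssim1/L$ to obtain
$$\|X_3\|_*\lesssim\frac1L\sum_jw^{(3)}_j\sigma_j\lesssim\frac{V(p)}{L\varepsilon}=AV(p).$$

By (A.1) and Lemma 1, the regret is $\lesssim AR^*(p)$, uniformly in $\tau$ and $p$.

*Part (ii).* For each $p\in\mathcal P$, let $T_p$ be a linear estimate whose weights attain $V(p)$. Let $\hat f$ minimize $\max_{p\in\mathcal P}|f(p)-T_p|/V(p)$ over $f\in\mathbb R^{\mathcal X}$. This is a linear program, and we take its solution of least norm. Comparing $\hat f$ with $f=\tau$ gives
$$|\hat f(p)-\tau(p)|\le2V(p)\max_{q\in\mathcal P}\frac{|T_q-\tau(q)|}{V(q)}.$$
Each $(T_q-\tau(q))/V(q)$ is Gaussian, with absolute mean and variance at most one. The expected maximum is therefore at most $1+\sqrt{2\log(2N)}$. Apply (A.1) and Lemma 1. ∎

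### A.3 The single-target constant

**Proof of Theorem 4.** Rescale so that $s(w_{\rm MSE})=1$, and put $a=b_p(w_{\rm MSE})$. By (1), the maximum regret of this rule is $\eta(a)$.

Take any weights $w$ that sum to one. For $t\in[0,1]$, convexity of $b_p$ and $s$ and optimality of $w_{\rm MSE}$ give
$$\{(1-t)a+t\,b_p(w)\}^2+\{(1-t)+t\,s(w)\}^2\ge a^2+1.$$
Differentiating at $t=0$ yields $a\,b_p(w)+s(w)\ge1+a^2$. Whenever $\lambda>0$ and $\lambda a\le1$, it follows that
$$b_p(w)+\lambda s(w)\ge\lambda(1+a^2).\tag{A.12}$$
By Lemma 1, it suffices to find such a $\lambda$ with
$$\eta(a)\le2\lambda\Phi(-\lambda)(1+a^2).\tag{A.13}$$

We use the following facts from IK's proofs of their Lemma 2 and Theorem 5. The function $\eta$ is convex, $0\le\eta'\le1$, and
$$\eta(0)<0.171,\qquad\eta(\sqrt{\pi/2})=\tfrac12\sqrt{\pi/2},\qquad\eta(2)<1.06.$$
In particular, $\eta(a)\le a-0.626$ for $a\ge4/3$, and $\eta(a)\le a-0.94$ for $a\ge2$.

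If $a\le4/3$, take $\lambda=3/4$. Convexity gives $\eta(a)\le0.171+0.405a$. The right side of (A.13) is at least $0.339(1+a^2)$, which exceeds $0.171+0.405a$ for all $a$.

If $a>4/3$, take $\lambda=1/a$. Since $2\Phi(-\lambda)\ge1-0.8\lambda$, the right side of (A.13) is at least
$$a-0.8+\lambda-0.8\lambda^2.$$
This is at least $a-0.5$ when $a\le2$, and at least $a-0.8$ when $a>2$. Thus (A.13) holds in every case.

For Remark 3, note that (1) is at least $\{b_p(w)+\lambda s(w)\}\Phi(-\lambda)$. Hence (A.12) and (A.13) give the comparison among linear rules without Lemma 1.

For sharpness, put the target at $0$ on the line. Put one study at $1$ with standard error $\sigma$, and another at $1+\sigma^2$ with standard error $\sqrt{2/\pi}$. The weights $(1-t,t)$ have maximum bias $1+|t|\sigma^2$, so their maximum MSE is
$$(1+|t|\sigma^2)^2+(1-t)^2\sigma^2+2t^2/\pi\ \ge\ 1+\sigma^2+2t^2/\pi.$$
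The unique minimizer is $t=0$. As $\sigma\to0$, its maximum regret $\sigma\eta(1/\sigma)$ tends to one. The maximum regret at $t=1$ tends to $\sqrt{2/\pi}\,\eta(\sqrt{\pi/2})=1/2$. ∎
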